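# The Switching Structure of Age-Optimal Relay Scheduling: A Short Proof of a Corrected Theorem and a Counterexample to the Original

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the structure theorem of Zakeri, Moltafet, Leinonen, and Codreanu for multi-source relaying with unreliable links and age of information (AoI) capped at $N$. It asserts that if an optimal policy of the Lagrangian problem forwards a source from the relay, then it still does so when that source is staler at the destination. We show that this statement is false in general, and we give a short proof of a corrected version. For every fixed transmitter decision, the best relay decision has the asserted switching property. When both decisions are optimized jointly, Bellman-greedy policies with a fixed tie-breaking order have the property if $(1-p_2)(N-1)<1$, where $p_2$ is the reliability of the relay-destination link. Both results follow from one identity, without value iteration. In the counterexample, which has $N\ge15$, $p_2=0.4$, rare arrivals, and a nearly reliable first link, no optimal policy is switching-type.

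*Index Terms:* Age of information, relay, Markov decision process, switching-type policy.

## I. Introduction

The age of information (AoI) measures how old a receiver's newest status update is [2]. Scheduling to minimize it leads to large Markov decision processes (MDPs), so it is useful to know the shape of an optimal policy before computing one.

Zakeri, Moltafet, Leinonen, and Codreanu [1] study a transmitter and a relay that each choose, in every slot, which source to send. Their main structural result [1, Theorem 3] concerns the Lagrangian relaxation of this problem. It states that every optimal policy is *switching-type*: if the relay forwards source $i$ in some state, then it also forwards source $i$ when the destination's AoI of that source is increased.

The argument in [1, Appendix B] has three parts. It invokes the convergence of relative value iteration, uses the iteration to obtain monotonicity of the value function in every coordinate, and subtracts two sixteen-term expansions written for two sources. The two actions compared there have the *same* transmitter decision. The theorem, however, also requires a comparison with actions whose transmitter decision is different.

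In this paper, we give a much shorter proof of the first comparison and show that the second can fail. **Thus we do not prove [1, Theorem 3] as stated: we disprove it and prove a corrected version.**

### A. Contributions

- For any number of sources and any fixed transmitter decision, we prove the switching property of the best relay decision (Theorem 1(a)). This covers the comparison made in [1]. The proof uses one identity and a finite induction on the AoI.
- The same proof gives the switching property under joint optimization when $(1-p_2)(N-1)<1$, for Bellman-greedy policies with a fixed tie-breaking order (Theorem 1(b) and Corollary 1).
- For every number of sources and every cap $N\ge15$, we give parameters for which no optimal policy is switching-type (Theorem 2). The failure occurs at recurrent states and involves no ties.

### B. Related Works

The closest earlier argument is that of Hsu, Modiano, and Duan [3, Theorem 8] for a single error-free hop. They obtain monotonicity of the value function by value iteration and then compare actions. The plan of proving monotonicity and then comparing actions is the one used in [3] and [1], and it is an instance of the classical monotone-differences method [7, Sec. 4.7]. Driving two systems with common randomness is also standard. Our simplification is to read both steps from a single identity at a solution of the Bellman equation.

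Zhou and Saad [4] use value-function monotonicity for joint sampling and scheduling over unreliable channels. They also observe numerically, in their different model, that the optimal policy need not have a threshold in the receiver's AoI. Other relaying models are treated in [5] and [6]. We know of no earlier correction of [1, Theorem 3].

### C. Organization

Section II recalls the model. Section III gives the corrected theorem with its proof and states the counterexample. Section IV concludes, and the Appendix verifies the counterexample.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1], with sources $1,\dots,I$.

*State:* Source $i$ has integer AoIs $0\le\theta_i\le\psi_i\le\delta_i\le N$ at the transmitter, the relay, and the destination. With $x_i=\psi_i-\theta_i$ and $y_i=\delta_i-\psi_i$, the state is
$$\mathbf s=(\theta_1,x_1,y_1,\dots,\theta_I,x_I,y_I).$$
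Adding the unit vector $\mathbf e_{3i}$ raises $\delta_i$ by one and leaves every other AoI unchanged.

*Decisions:* The transmitter sends source $\alpha$ and the relay sends source $\beta$. Here $\alpha,\beta\in\{0,\dots,I\}$, and $0$ means idle.

*Dynamics:* The arrival indicators $u_i$ and the link success indicators $\rho_1,\rho_2$ are Bernoulli variables with means $\mu_i,p_1,p_2$, where $p_2>0$. They are independent of each other and across slots. Writing $\langle z\rangle=\min(z+1,N)$, the next state $\mathbf s'$ is given by
$$
\theta_i'=\begin{cases}0,&u_i=1,\\ \langle\theta_i\rangle,&\text{else},\end{cases}\qquad
\psi_i'=\begin{cases}\langle\theta_i\rangle,&\alpha=i,\ \rho_1=1,\\ \langle\psi_i\rangle,&\text{else},\end{cases}\qquad
\delta_i'=\begin{cases}\langle\psi_i\rangle,&\beta=i,\ \rho_2=1,\\ \langle\delta_i\rangle,&\text{else}.\end{cases}
\tag{1}
$$

### B. Problem Formulation

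Given weights $w_i>0$ and a multiplier $\lambda\ge0$, the cost of a slot is
$$L(\mathbf s,\alpha,\beta)=\sum_i w_i\delta_i+\lambda\big(\mathbb 1_{\{\alpha\ne0\}}+\mathbb 1_{\{\beta\ne0\}}\big).$$
We omit the additive constant $-\lambda\Gamma_{\max}$ of [1], which affects no decision. All policies are stationary and deterministic. A policy is *$\lambda$-optimal* if it minimizes the long-run average cost.

**Definition 1.** A policy is *switching-type* if, whenever it takes $\beta=i\ge1$ at $\mathbf s$, it takes $\beta=i$ at every state $\mathbf s+k\mathbf e_{3i}$ with $k\ge1$.

The assertion of [1, Theorem 3] is that every $\lambda$-optimal policy is switching-type.

The Bellman equation of the problem is
$$
g+h(\mathbf s)=\min_{\alpha,\beta}Q(\mathbf s,\alpha,\beta),\qquad
Q(\mathbf s,\alpha,\beta)=L(\mathbf s,\alpha,\beta)+\mathbb E\{h(\mathbf s')\mid\mathbf s,\alpha,\beta\}.
\tag{2}
$$
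We call a minimizing action *greedy*.

We use one standard result [7, Sec. 8.4]. If every policy of a finite MDP has a single recurrent class, then (2) has a solution, $g$ is the optimal average cost, and every policy that is greedy at all states is optimal.

This result applies when $p_1<1$. Indeed, consider $N$ consecutive slots in which $\rho_1=0$ and only sources with $\mu_i=1$ have arrivals. This event has positive probability, and it leads from every state to one common state under any actions.

## III. Structure of Optimal Policies

### A. The Corrected Theorem

**Theorem 1.** *Let $(g,h)$ be any solution of (2). Let $\mathbf s$ and $\bar{\mathbf s}=\mathbf s+k\mathbf e_{3i}$ be states, with $k\ge1$, and let $\delta_i$ be the destination's AoI of source $i$ at $\mathbf s$. If $\delta_i\le N-2$, the following hold.*

*(a) For every fixed $\alpha$, if $\beta=i$ minimizes $Q(\mathbf s,\alpha,\cdot)$, then it is the unique minimizer of $Q(\bar{\mathbf s},\alpha,\cdot)$.*

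*(b) Suppose that $(1-p_2)(N-1-\delta_i)<1$. If some greedy action at $\mathbf s$ has $\beta=i$, then every greedy action at $\bar{\mathbf s}$ has $\beta=i$.*

*In the remaining case $\delta_i=N-1$, we have $Q(\bar{\mathbf s},\cdot,\cdot)=Q(\mathbf s,\cdot,\cdot)+w_i$, so the two states have the same minimizers.*

*Proof.* For any state $\mathbf s$ with $\delta_i<N$, write $\Delta f(\mathbf s)=f(\mathbf s+\mathbf e_{3i})-f(\mathbf s)$. Apply the same action, arrivals, and link outcomes to $\mathbf s$ and $\mathbf s+\mathbf e_{3i}$. The two costs differ by $w_i$. By (1), the two successors coincide if $\delta_i=N-1$, or if $\beta=i$ and $\rho_2=1$. On the complementary event $F$, they are $\mathbf s'$ and $\mathbf s'+\mathbf e_{3i}$, with $\delta_i'=\delta_i+1$. Hence
$$
\Delta Q(\mathbf s,\alpha,\beta)=w_i+\mathbb E\{\mathbb 1_F\,\Delta h(\mathbf s')\mid \mathbf s,\alpha,\beta\}.
\tag{3}
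$$

If $\delta_i=N-1$, then $F$ is empty. This proves the last assertion and gives $\Delta h(\mathbf s)=w_i$. In general, (2) places $\Delta h(\mathbf s)$ between the smallest and the largest value of $\Delta Q(\mathbf s,\cdot,\cdot)$. Downward induction on $\delta_i$ in (3) therefore yields
$$
w_i\le\Delta h(\mathbf s)\le w_i(N-\delta_i).
\tag{4}
$$

Now let $\delta_i\le N-2$ and $j\in\{0,\dots,I\}\setminus\{i\}$. Under $\beta=j$ the event $F$ is certain, and under $\beta=i$ it is $\{\rho_2=0\}$. When $\rho_2=0$, the successor does not depend on $\beta$. Thus, for all $\alpha$ and $\alpha'$, (3) and (4) give
$$
\Delta Q(\mathbf s,\alpha,j)-\Delta Q(\mathbf s,\alpha,i)=\mathbb E\{\rho_2\,\Delta h(\mathbf s')\mid\mathbf s,\alpha,j\}\ge p_2w_i>0,
\tag{5}
$$
$$
\Delta Q(\mathbf s,\alpha',j)-\Delta Q(\mathbf s,\alpha,i)\ge w_i\big[1-(1-p_2)(N-1-\delta_i)\big].
\tag{6}
$$

Move from $\mathbf s$ to $\bar{\mathbf s}$ in unit steps. In (a), the gap $Q(\cdot,\alpha,j)-Q(\cdot,\alpha,i)$ starts nonnegative. By (5) and the case $\delta_i=N-1$, it increases strictly at the first step and never decreases. This proves (a).

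In (b), let $(\alpha,i)$ be greedy at $\mathbf s$. The bracket in (6) is positive and stays positive as $\delta_i$ grows. The same reasoning therefore applies to $Q(\cdot,\alpha',j)-Q(\cdot,\alpha,i)$ for every $\alpha'$, which proves (b). ∎

**Corollary 1.** *If $(1-p_2)(N-1)<1$, then every policy that is greedy at all states and breaks ties by a fixed ordering of the actions is switching-type.*

*Proof.* For $\delta_i\le N-2$, apply Theorem 1(b). For $\delta_i=N-1$, the two states have the same greedy actions, so the ordering selects the same one. ∎

**Remark 1.** The restriction to greedy policies cannot simply be dropped. A state with $\psi_i=0$ is never entered after the initial slot. An optimal policy can therefore be altered at such states, and made to violate Definition 1, without changing its average cost.

### B. A Counterexample to the Original Statement

The next theorem shows that [1, Theorem 3] remains false if one considers only greedy policies, considers only recurrent states, or replaces "every optimal policy" by "some optimal policy".

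**Theorem 2.** *Fix $I\ge1$, $N\ge15$, and positive weights with $w_1=1$. Let*
$$\lambda=7,\qquad p_2=0.4,\qquad p_1=1-\varepsilon,\qquad \mu_1=\dots=\mu_I=\varepsilon .$$
*Let $\mathbf s^\star$ be the state with $(\theta_1,x_1,y_1)=(N-10,2,3)$ and $(\theta_j,x_j,y_j)=(N,0,0)$ for $j\ge2$. For all sufficiently small $\varepsilon>0$, every $\lambda$-optimal policy takes*
$$(\alpha,\beta)=(0,1)\ \text{ at }\mathbf s^\star,\qquad(\alpha,\beta)=(1,0)\ \text{ at }\mathbf s^\star+\mathbf e_3,$$
*and both states are recurrent under it. In particular, no $\lambda$-optimal policy is switching-type.*

*Proof.* See the Appendix. ∎

Intuitively, the controller can either forward the relay's old packet at once or first fetch the transmitter's newer packet. The newer packet is worth more transmission attempts, so the second plan is more likely to deliver something. It therefore gains more when the destination is staler, and it overtakes the first plan.

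**Remark 2.** Algorithm 1 of [1] fixes $\beta=i$ at a state whenever $\beta=i$ was chosen at a smaller value of $y_i$. In the setting of Theorem 2, this shortcut, applied at the solution of (2), discards the only greedy action at $\mathbf s^\star+\mathbf e_3$. By Theorem 1(a), the shortcut is valid at a solution of (2) if it is applied separately for each $\alpha$.

## IV. Conclusion

Identity (3) gives the switching property of the relay decision for each fixed transmitter decision. It also gives the property for greedy policies with fixed tie-breaking when $(1-p_2)(N-1)<1$. Without a further hypothesis, a switching-type optimal policy need not exist. We do not claim that our sufficient condition is sharp. The counterexample uses the AoI cap and rare arrivals, so it settles neither the uncapped model nor the particular instances simulated in [1].

## Appendix: Proof of Theorem 2

We first find the relevant greedy actions at $\varepsilon=0$. We then show that they persist for small $\varepsilon$, and finally that every optimal policy must take them.

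Write $[a,b,c]$ for the state in which $(\theta_1,\psi_1,\delta_1)=(N-a,N-b,N-c)$ and all other AoIs equal $N$. Negative entries are read as $0$, and $z^+=\max(z,0)$. Thus $\mathbf s^\star=[10,8,5]$ and $\mathbf s^\star+\mathbf e_3=[10,8,4]$. Let $\mathbf o=[0,0,0]$.

### A. The Problem at $\varepsilon=0$

There are no arrivals, so every trajectory is absorbed in $\mathbf o$ within $N$ slots. Backward recursion gives a unique solution of (2) with $h_0(\mathbf o)=0$, and $g_0=N\sum_iw_i$.

The set of states $[a,b,c]$ is closed. In these states, sending a source $j\ge2$ costs $7$ and changes nothing, so it is never greedy. We may thus take $\alpha,\beta\in\{0,1\}$.

Substituting $h_0([a,b,c])=-c(c+1)/2-W(a,b,c)$ turns (2) into
$$
W(a,b,c)=\max_{\alpha,\beta\in\{0,1\}}R_{\alpha\beta},\qquad
R_{\alpha\beta}=-7\alpha+\beta\,r(b,c)+\mathbb E\,W(a-1,b'-1,c'-1),
\tag{7}
$$
where
$$r(b,c)=0.4\sum_{c\le m<b}m^+-7 .$$
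Here $b'=a$ if $\alpha=1$, and $b'=b$ otherwise. Also, $c'=b$ with probability $0.4\beta$, and $c'=c$ otherwise. The greedy actions are the maximizers in (7). Idling until absorption shows that $W\ge0$.

Define
$$U(b,c)=\sum_{t\ge0}0.6^t\,r(b-t,c-t)^+ .$$
Termwise comparison shows that $U$ is nonincreasing in $c$, that $U(b,b)=0$, and that
$$
U(b,c)\ge U(b-1,c-1),\quad\text{strictly if } r(b,c)>0.
\tag{8}
$$

**Lemma 1.** *If $a=b$ or $U(a-1,c-1)\le7$, then $W(a,b,c)=U(b,c)$.*

*Proof.* We use induction on $a$. For $a=0$ both sides vanish. By the monotonicity of $U$, the hypothesis passes to every successor under $\alpha=0$. Hence
$$R_{00}=U(b-1,c-1),\qquad R_{01}=r(b,c)+0.6\,U(b-1,c-1).$$
If $r(b,c)>0$, then $R_{01}=U(b,c)>R_{00}$ by (8). Otherwise all terms of $U(b,c)$ vanish, and $R_{01}\le R_{00}=0=U(b,c)$.

It remains to show that $\alpha=1$ does no better. If $a=b$, it costs $7$ and changes nothing. Otherwise, by induction, its successors have value
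$$U(a-1,c'-1)\le U(a-1,c-1)\le7,$$
so $R_{1\beta}\le\beta\,r(b,c)\le R_{0\beta}$. ∎

**Lemma 2.** *At $\varepsilon=0$, each of the following states has the stated action as its unique greedy action:*

1. *$(0,1)$ at $[10,8,5]$, and $(1,0)$ at $[10,8,4]$;*
2. *$(0,1)$ at $[N-1,N-1,0]$;*
3. *$(1,0)$ at $[N,c,c]$, for $0\le c\le N-3$.*

*Proof.* 1) From the definitions, $r(8,5)=0.2$, $r(8,4)=1.8$, and
$$
\begin{aligned}
U(9,4)&=5+0.6\cdot3+0.36\cdot1=7.16,\\
U(9,3)&=6.2+0.6\cdot3.8+0.36\cdot1.4=8.984,\\
U(8,2)&=3.8+0.6\cdot1.4=4.64,\\
U(7,3)&=0.2,\qquad U(7,4)=U(9,7)=0.
\end{aligned}
$$
The successors of the two states are $[9,9,m]$ and $[9,7,m]$ with $m\in\{3,4,7\}$. Lemma 1 applies to all of them, since $U(8,m-1)\le U(8,2)<7$. At $[10,8,c]$, (7) therefore gives the following values.

| $(\alpha,\beta)$ | $R_{\alpha\beta}$ | $c=5$ | $c=4$ |
|---|---|---|---|
| $(0,0)$ | $U(7,c-1)$ | $0$ | $0.2$ |
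| $(0,1)$ | $r(8,c)+0.6\,U(7,c-1)$ | $\mathbf{0.2}$ | $1.92$ |
| $(1,0)$ | $U(9,c-1)-7$ | $0.16$ | $\mathbf{1.984}$ |
| $(1,1)$ | $r(8,c)+0.6\,U(9,c-1)-7$ | $-2.504$ | $0.1904$ |

2) Here $a=b$, so $\alpha=1$ is strictly worse than $\alpha=0$. Since $r(N-1,0)>0$, the proof of Lemma 1 gives $R_{01}>R_{00}$.

3) At any state $[a,c,c]$, taking $\beta=1$ costs $7$ and changes nothing. Thus
$$W(a,c,c)=\max\{W(a-1,c-1,c-1),\ U(a-1,c-1)-7\}.$$
By induction and (8), this equals $(U(a-1,c-1)-7)^+$. At $[N,c,c]$ we obtain
$$R_{10}=U(N-1,c-1)-7,\qquad R_{00}=(U(N-2,c-2)-7)^+ .$$
For $c\le N-3$ and $N\ge15$, we have $r(N-1,c-1)\ge0.4(3N-9)-7>7$. Hence $R_{10}>0$, and the strict form of (8) gives $R_{10}>R_{00}$. ∎

### B. Passing to Small $\varepsilon>0$

For $0<\varepsilon<1$, let $(g_\varepsilon,h_\varepsilon)$ solve (2), normalized by $h_\varepsilon(\mathbf o)=0$. A transition at parameter $\varepsilon$ can be coupled to agree with one at parameter $0$, except with probability at most $(I+1)\varepsilon$.

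Put $\eta=2(I+1)\varepsilon\|h_\varepsilon\|_\infty$, and let $\mathbb E_0$ denote expectation under the transitions at $\varepsilon=0$. For every state $\mathbf s$,
$$\Big|g_\varepsilon+h_\varepsilon(\mathbf s)-\min_{\alpha,\beta}\big\{L(\mathbf s,\alpha,\beta)+\mathbb E_0\,h_\varepsilon(\mathbf s')\big\}\Big|\le\eta .$$
Taking $\mathbf s=\mathbf o$ gives $|g_\varepsilon-g_0|\le\eta$. Subtracting the Bellman equation for $h_0$ then gives
$$|h_\varepsilon(\mathbf s)-h_0(\mathbf s)|\le2\eta+\max_{\mathbf s'}|h_\varepsilon(\mathbf s')-h_0(\mathbf s')|,$$
where $\mathbf s'$ ranges over the possible successors of $\mathbf s$ at $\varepsilon=0$. Iterating $N$ times reaches $\mathbf o$, where the difference vanishes. Therefore
$$\|h_\varepsilon-h_0\|_\infty\le2N\eta\le4N(I+1)\varepsilon\,\big(\|h_0\|_\infty+\|h_\varepsilon-h_0\|_\infty\big).$$

It follows that $h_\varepsilon\to h_0$, and hence $Q_\varepsilon\to Q_0$, as $\varepsilon\to0$. Lemma 2 consists of finitely many strict inequalities, so it remains true for all sufficiently small $\varepsilon>0$. Fix such an $\varepsilon$.

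### C. Every Optimal Policy Takes These Actions

Let $\pi$ be $\lambda$-optimal, with stationary distribution $\nu$. By stationarity,
$$\sum_{\mathbf s}\nu(\mathbf s)\big[Q_\varepsilon(\mathbf s,\pi(\mathbf s))-g_\varepsilon-h_\varepsilon(\mathbf s)\big]=\sum_{\mathbf s}\nu(\mathbf s)L(\mathbf s,\pi(\mathbf s))-g_\varepsilon=0 .$$
Each bracket is nonnegative by (2), so $\pi$ is greedy at every recurrent state. The state $\mathbf o$ is recurrent, because $N$ slots without arrivals lead to it from any state.

For $d\in\{3,4\}$, consider the following path from $\mathbf o$. Only the listed arrivals occur, all from source 1. Every link outcome that is not listed is a failure.

| Step | Event | State reached |
|---|---|---|
| 1 | A packet arrives | $[N,0,0]$ |
| 2 | Action $(1,0)$ succeeds | $[N-1,N-1,0]$ |
| 3 | Action $(0,1)$ succeeds | $[N-2,N-2,N-2]$ |
| 4 | $d-2$ transitions, with an arrival in the last | $[N,N-d,N-d]$ |
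| 5 | Action $(1,0)$ succeeds | $[N-1,N-1,N-1-d]$ |
| 6 | A packet arrives | $[N,N-2,N-2-d]$ |
| 7 | $N-10$ transitions | $[10,8,8-d]$ |

We show inductively that every state on this path is recurrent. Steps 1, 4, 6, and 7 have positive probability under any actions. Steps 2, 3, and 5 start from recurrent states covered by Lemma 2. There $\pi$ is greedy and so takes the listed action, which succeeds with positive probability. A state reachable from a recurrent state is recurrent, which completes the induction.

Thus $[10,8,5]$ and $[10,8,4]$ are both recurrent, and $\pi$ is greedy at both. By Lemma 2, it takes $(0,1)$ at the first and $(1,0)$ at the second. ∎
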